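\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dkl}{\mathrm{d}_{\mathrm{KL}}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Dtr}{\mathcal{D}_{\mathrm{tr}}}
\newcommand{\LCP}{\Lambda^{\mathrm{CP}}(Q|\Dtr)}
\newcommand{\one}{\mathds{1}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{Sharp Generalization Bounds for the\\ Informativeness of Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conformal prediction (CP) guarantees coverage for any base predictor, but its prediction sets may be too large to be useful. Existing generalization bounds on their expected size lower the entire training distribution function of the scores by a worst-case error, and they require a size profile that can depend on the unknown data distribution. In this work, we derive a bound that uses training data only and applies to every score, and we prove a matching converse. For $n$ training points, posterior $Q$, prior $P$ and confidence $1-\delta$, the bound is the largest expected size over a Kullback--Leibler ball of radius $(\KL(Q\|P)+\log(1/\delta)+O(1))/n$, whose center may move by $O(1/\sqrt n)$ from the training distribution. For label-symmetric scores, this radius is optimal up to an additive $O(1/n)$ and a lower-order displacement of the center. As a consequence, we identify the exact leading constant of the generalization gap of the set size. A second bound, with small constants, improves on the earlier one at every sample size. The results are illustrated for classification and regression.
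\end{abstract}

\section{Introduction}

\emph{Context and motivation}: Inductive \emph{conformal prediction} (CP) turns a trained model into a set predictor by thresholding a score at a level chosen on calibration data \cite{vovk}. Coverage holds however poor the model is, so the quality of the model shows only in the size of the sets. This size can be estimated on the training set, but overfitting makes the estimate optimistic. The goal of this work is to determine how large the optimism can be.

\noindent\emph{Related work}: Dhillon \emph{et al.} \cite{dhillon} gave an exact formula for the expected set size and estimated it from held-out data. Zecchin \emph{et al.} \cite{zecchin}, whose setting we adopt, bounded it through the training cumulative distribution function (c.d.f.) of the scores, lowered everywhere by a generalization term $\beta/\sqrt n$. A sequel \cite{zecchin2} removed a monotonicity assumption and treated covariate shift, with the same kind of correction. Both bounds involve the population size profile of the score, and neither has a converse. Other results concern a modified CP procedure \cite{sharma}, or the distance from an oracle interval for particular regression methods \cite{lebars,yao}.

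Outside CP, PAC-Bayes bounds in the form of a Kullback--Leibler (KL) ball are known for losses with two values \cite{seeger} or finitely many values \cite{adams}, with a penalty that grows with the number of values. Information-theoretic bounds for other nonlinear criteria appear in \cite{futami}. Smoothed KL balls, which we use below, go back to universal hypothesis testing \cite{zeitouni}. Building on \cite{vanparys}, Liu \emph{et al.} \cite{liu} showed that they are optimal for robust optimization at the level of error exponents, when $n\to\infty$ first and the smoothing then vanishes. Our problem requires a finer, finite-sample statement, since the relevant radius can be as small as $O(\log n/n)$.

\noindent\emph{Main contributions and organization}: We bound the expected set size by its maximum over a smoothed KL ball, with no logarithmic overhead and no knowledge of the size profile (Theorem~\ref{th:main}). We prove a finite-sample converse (Theorem~\ref{th:conv}), and deduce a closed-form bound with the best possible leading constant (Corollary~\ref{cor:var}). We also give a bound without smoothing (Theorem~\ref{th:free}), which dominates that of \cite{zecchin} with the function $\beta$ derived there. The main tool is an exponential moment inequality for empirical measures, proved by an exchangeability argument (Lemma~\ref{lem:mgf}).

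Section II sets up the problem, Section III states and discusses the results, Section IV works out two examples, and Section V concludes. Proofs are in the Appendix.

\section{Problem Definition}

Data points $(X,Y)\in\mathcal X\times\Y$ are i.i.d.\ with an unknown distribution. They are divided into a training set $\Dtr$ of size $n$ and a calibration set of size $m$. The size of a subset of $\Y$ is its counting or Lebesgue measure, with $|\Y|<\infty$, and $\nu$ is the uniform distribution on $\Y$. All spaces are standard Borel and all maps are measurable. Logarithms are natural, $\mu g$ stands for $\int g\,\dd\mu$, and $\dkl$ is the binary KL divergence.

\subsection{Model Training}

A \emph{learning algorithm} maps $\Dtr$ to a distribution $Q$ over the parameters of predictors $f_\theta:\mathcal X\to\hat\Y$. Its complexity is measured by $\KL(Q\|P)$, where the \emph{prior} $P$ does not depend on the realization of $\Dtr$.

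We work with prediction--label pairs $w=(\hat y,y)\in\W=\hat\Y\times\Y$. Let $\mu_\theta$ be the law of $(f_\theta(X),Y)$, and let $\hat\mu_\theta$ be the empirical law of this pair on $\Dtr$. The \emph{population law} and the \emph{training law} of the algorithm are
\begin{equation}
\mu_Q=\E_{\theta\sim Q}[\mu_\theta],\qquad \hat\mu_Q=\E_{\theta\sim Q}[\hat\mu_\theta].
\end{equation}

\subsection{Reliable Set Predictors via Conformal Prediction}

Fix a \emph{non-conformity (NC) score} $R:\W\to[0,R_{\max}]$ and a miscoverage level $\alpha\in[1/(m+1),1)$, and put $n_\alpha=\lceil(m+1)(1-\alpha)\rceil-1$. As in \cite{zecchin}, an independent model $\theta\sim Q$ is drawn for each calibration point and for the test point. If $\hat q$ is the $(n_\alpha+1)$-th smallest calibration score, the CP set is
\begin{equation}
\Gamma^{\mathrm{CP}}(X)=\{y\in\Y:R(f_\theta(X),y)\le\hat q\}.
\end{equation}
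It contains $Y$ with probability at least $1-\alpha$ \cite{vovk}. Its \emph{inefficiency} is $\LCP=\E\big[|\Gamma^{\mathrm{CP}}(X)|\,\big|\,\Dtr\big]$.

\subsection{Size of an NC Score}

For $w=(\hat y,y)$, let $v_r(w)=\nu\{y':R(\hat y,y')\le r\}$ be the normalized set size at threshold $r$. A law $\mu$ on $\W$ determines a score c.d.f.\ $F_\mu$ and a probability measure $\gamma_\mu$, the \emph{size profile}, through\footnote{As in \cite{dhillon}, the candidate label $y'$ is independent of the input, which is what identity \eqref{eq:exact} requires. We read the factor $\gamma$ of \cite{zecchin} in the same way.}
\begin{equation}
F_\mu(r)=\mu\{R<r\},\qquad \gamma_\mu([0,r])=\mu v_r .
\end{equation}
We abbreviate $\hat F=F_{\hat\mu_Q}$ and $\gamma_Q=\gamma_{\mu_Q}$.

Let $B(u)=\Pr[\mathrm{Bin}(m,u)\le n_\alpha]$. This function is decreasing, and $b=-B'$ is the $\mathrm{Beta}(n_\alpha+1,m-n_\alpha)$ density. We have $\hat q\ge r$ exactly when at most $n_\alpha$ calibration scores are below $r$. This gives the identity \cite[Thm.~1]{dhillon}
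\begin{equation}\label{eq:exact}
\frac{\LCP}{|\Y|}=L(\mu_Q),\qquad\text{where }\ L(\mu)=\int B(F_\mu(r))\,\gamma_\mu(\dd r).
\end{equation}
The training estimate of the normalized inefficiency is $L(\hat\mu_Q)$.

For the converse only, we use the following notion. A score is \emph{label-symmetric} if there are a label $y_0$ and a map $\pi:\W\to\hat\Y\times\{y_0\}$ such that $R\circ\pi=R$ and $v_r\circ\pi=v_r$ for all $r$. This covers classification scores that are invariant under renaming the classes, where $\pi$ swaps $y$ and $y_0$. It also covers functions of the distance on a circle, where $\pi$ is a rotation.

\section{Inefficiency and Generalization}

\subsection{Main Results}

We first choose the training statistics on which the bound may depend. For a countable class $\G$ of functions $g:\W\to[0,1]$, write $\|\mu-\mu'\|=\sup_{g\in\G}|\mu g-\mu'g|$.

\begin{assumption}\label{ass:G}
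There is $c\ge1$ such that, for every law $\mu$ on $\W$ and every $k\ge1$, the empirical law $\mu^{(k)}$ of $k$ independent draws from $\mu$ satisfies $\E\|\mu^{(k)}-\mu\|\le c/\sqrt k$.
\end{assumption}

This assumption restricts neither the data nor the algorithm. Appendix A shows that, for every score, it holds for the classes
\begin{equation}
\G_1=\big\{\one\{R\ge r\}\big\}\ \text{ with }c=1,\qquad
\G_2=\big\{\one\{R\ge r\}\,v_{r'}v_{r''}\big\}\ \text{ with }c=16,
\end{equation}
where $r,r',r''$ are rational. Define the smoothed KL ball around a law $\mu_0$, and the largest inefficiency over it, as
\begin{align}
\mathcal C(\mu_0;\varepsilon,\tau)&=\big\{\mu:\ \KL(\tilde\mu\|\mu)\le\varepsilon\text{ for some law }\tilde\mu\text{ with }\|\tilde\mu-\mu_0\|\le\tau\big\},\label{eq:ball}\\
U(\mu_0;\varepsilon,\tau)&=\sup\big\{L(\mu):\mu\in\mathcal C(\mu_0;\varepsilon,\tau)\big\}.
\end{align}

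\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:G} hold, fix $\delta\in(0,1)$, and set
\begin{equation}\label{eq:param}
\varepsilon_Q=\frac{\KL(Q\|P)+\log(1/\delta)+7c}{n},\qquad \tau_n=\frac{7c}{\sqrt n}.
\end{equation}
With probability at least $1-\delta$ over $\Dtr$, we have $\mu_Q\in\mathcal C(\hat\mu_Q;\varepsilon_Q,\tau_n)$ for all $Q$. Hence, simultaneously for all $Q$, $m$ and $\alpha$,
\begin{equation}\label{eq:main}
\frac{\LCP}{|\Y|}\le U(\hat\mu_Q;\varepsilon_Q,\tau_n).
\end{equation}
\end{theorem}

The next result shows that essentially every point of the ball can be reached by overfitting.

\begin{theorem}\label{th:conv}
Let the score be label-symmetric and let $\G\in\{\G_1,\G_2\}$. Fix $\kappa\ge0$ and $\delta\in(0,1/2]$ such that $K=\kappa+\log(1/\delta)\ge3$, and set $\tau'_n=\big(c+\sqrt{(\log K)/2}\big)/\sqrt n$. Take any $m$, $\alpha$, law $\mu_0$, $\tau\ge0$ and
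\begin{equation}
u<U\Big(\mu_0;\frac{K-3}{n},\tau\Big).
\end{equation}
Then there are an input space, a data distribution, a model class, a prior and a learning algorithm such that $\KL(Q\|P)\le\kappa$ and $\LCP/|\Y|>u$ for every training set, while
\begin{equation}
\Pr\big[\|\hat\mu_Q-\mu_0\|\le\tau+\tau'_n\big]>\delta .
\end{equation}
\end{theorem}

To obtain a closed form, we introduce the influence function of $L$ and its variance,
\begin{equation}\label{eq:infl}
\phi_\mu(w)=\int b(F_\mu(r))\,\one\{R(w)\ge r\}\,\gamma_\mu(\dd r)+\int B\big(F_\mu(R(\hat y,y'))\big)\,\nu(\dd y'),
\qquad \sigma^2(\mu)=\mathrm{Var}_\mu(\phi_\mu),
\end{equation}
and the constant $M=1+\|b\|_\infty+\|b'\|_\infty$, which depends only on $m$ and $\alpha$.

\begin{corollary}\label{cor:var}
(i) Take $\G=\G_2$. On the event of Theorem~\ref{th:main}, for all $Q$, $m$ and $\alpha$,
\begin{equation}\label{eq:var}
\left|\frac{\LCP}{|\Y|}-L(\hat\mu_Q)\right|\le\sigma(\hat\mu_Q)\sqrt{2\varepsilon_Q}+6M(\varepsilon_Q+\tau_n).
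\end{equation}
(ii) Fix a label-symmetric score, $m$, $\alpha$ and a law $\mu_0$ with $\sigma(\mu_0)>0$. Let $\kappa\geq 0$ and $\delta\le1/2$ vary with $n$ so that $K=\kappa+\log(1/\delta)\to\infty$ and $K/n\to0$. Then there are learning problems with $\KL(Q\|P)\le\kappa$ in which, with probability larger than $\delta$, we have $\sigma(\hat\mu_Q)=\sigma(\mu_0)+o(1)$ and
\begin{equation}
\frac{\LCP}{|\Y|}-L(\hat\mu_Q)\ge(1-o(1))\,\sigma(\hat\mu_Q)\sqrt{2K/n}.
\end{equation}
\end{corollary}

If the bound may use $\gamma_Q$, as in \cite{zecchin}, the smoothing can be removed at a logarithmic cost in the radius. Below, $F$ ranges over the left-continuous c.d.f.s of laws on $[0,R_{\max}]$, the divergence between two c.d.f.s is that between their laws, and
\begin{equation}\label{eq:shift}
S(\eta)=\int B\big((\hat F(r)-\eta)_+\big)\,\gamma_Q(\dd r).
\end{equation}

\begin{theorem}\label{th:free}
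Fix $\kappa\ge0$ and $\delta\in(0,1)$, and set $K=\kappa+\log(1/\delta)$ and $\bar\varepsilon=\big(\sqrt K+\sqrt{2+\log n}\big)^2/n$. With probability at least $1-\delta$ over $\Dtr$, simultaneously for all $m$, $\alpha$ and all $Q$ with $\KL(Q\|P)\le\kappa$,
\begin{equation}\label{eq:free}
\frac{\LCP}{|\Y|}\le\sup_{F:\,\KL(\hat F\|F)\le\bar\varepsilon}\int B(F)\,\dd\gamma_Q
\ \le\ \int B(F^-)\,\dd\gamma_Q\ \le\ S\big(\sqrt{\bar\varepsilon/2}\big),
\end{equation}
where $F^-(r)=\min\{u\in[0,1]:\dkl(\hat F(r)\|u)\le\bar\varepsilon\}$.
\end{theorem}

\subsection{Discussion}

We begin with the sense in which Theorem~\ref{th:main} is optimal. In the setting of Theorem~\ref{th:conv}, let $L^*(\mu_0,s)$ be the supremum of the values $u$ for which some learning problem with $\KL(Q\|P)\le\kappa$ satisfies
\[
\Pr\big[\|\hat\mu_Q-\mu_0\|\le s\ \text{ and }\ \LCP/|\Y|>u\big]>\delta .
\]
A bound with confidence $1-\delta$, whatever its form, must exceed each such $u$ on some training set whose statistics are within $s$ of $\mu_0$. For $s\ge\tau_n'$, the two theorems and the triangle inequality give
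\begin{equation}
U\Big(\mu_0;\frac{K-3}{n},\,s-\tau_n'\Big)\le L^*(\mu_0,s)\le U\Big(\mu_0;\frac{K+7c}{n},\,s+\tau_n\Big).
\end{equation}
This holds for all $n$, $m$ and $\alpha$. The two radii differ by $O(1/n)$. The two smoothing levels differ by $O(\sqrt{(\log K)/n})$, which for large $K$ is negligible against the width $\sqrt{K/n}$ of the ball. For fixed $m$ and $\alpha$ and $1\ll K\ll n$, Corollary~\ref{cor:var} turns this match of parameters into a match of values: the worst-case generalization gap of the set size is $(1+o(1))\,\sigma(\hat\mu_Q)\sqrt{2K/n}$.

We next compare with \cite[Thm.~1]{zecchin}. That bound is a relaxation of $S(\beta/\sqrt n)$, obtained from the Chernoff bound on $B$ and from the assumption that $\gamma_Q$ has a non-decreasing density. For CP without covariate shift, the bound of \cite{zecchin2} relaxes the same expression by Hoeffding's inequality. The function $\beta$ is derived in \cite[App.~A]{zecchin} from an inequality $\KL(Q\|P)\le\kappa$ that holds with probability $1-\delta/2$, and it satisfies
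\[
\beta^2=(32\log2)\big(K+\tfrac12\log n\big),\qquad K=\kappa+\log(2/\delta).
\]
Apply Theorem~\ref{th:free} with $\delta/2$ in place of $\delta$. Since $K\ge\log2$,
\begin{equation}
n\bar\varepsilon/2\le K+2+\log n\le4\big(K+\tfrac12\log n\big)\le\beta^2/5 .
\end{equation}
Thus even the weakest bound in \eqref{eq:free} is at most $S(\beta/\sqrt{5n})$, at the same confidence, for all $n$, $m$ and $\alpha$, and with no monotonicity assumption. The larger gain comes from the shape of the ball. A uniform shift lets the population c.d.f.\ be as unfavorable as possible at every threshold, whereas the ball makes all thresholds share one information budget. Section~\ref{sec:reg} shows that the ratio between the resulting leading terms is unbounded. In addition, for bounded $K$ and fixed $m$ and $\alpha$, \eqref{eq:var} gives a gap of order $1/\sqrt n$ in place of $\sqrt{(\log n)/n}$.

The results have some limits. They rest on $\KL(Q\|P)$; if only a uniform bound on $|F_{\mu_Q}-\hat F|$ is available, $S(\beta/\sqrt n)$ remains the bound to use. The converse is a worst case over learning problems, so further structure may permit better bounds. The suprema need not be convex programs, which is why we give explicit relaxations. Finally, $M$ grows with $m$ and the constant $7c$ has not been optimized, so Theorem~\ref{th:free} is the more useful result at moderate sample sizes.

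\section{Examples}

We now evaluate the bounds analytically in the two settings studied in \cite{zecchin}.

\subsection{Multi-class Classification}

For the 0-1 score, $\gamma_Q$ has mass $1/|\Y|$ at $0$ and the rest at $1$. If the training error is zero, then $F^-(1)=e^{-\bar\varepsilon}$, and Theorem~\ref{th:free} yields
\begin{equation}
\frac{\LCP}{|\Y|}\le\frac1{|\Y|}+\Big(1-\frac1{|\Y|}\Big)B(e^{-\bar\varepsilon}).
\end{equation}
As $m\to\infty$, this certifies singleton sets whenever $\alpha>\bar\varepsilon=O((K+\log n)/n)$, while the bound of \cite{zecchin} needs $\alpha\ge\beta/\sqrt n$. For this two-valued score, the same order also follows from \cite{seeger}.

Now let $f_\theta(x)$ be a vector of class probabilities, and let $R(\hat y,y)=1-\hat y_y$. The profile $\gamma_Q$ then depends on the unknown input distribution, so the bounds of \cite{zecchin,zecchin2} cannot be evaluated from the training data. In contrast, \eqref{eq:var} is a two-sided confidence interval centered at
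\begin{equation}
L(\hat\mu_Q)=\frac1{n|\Y|}\sum_{i=1}^n\sum_{y\in\Y}\E_{\theta\sim Q}\Big[B\big(\hat F(1-f_\theta(X_i)_y)\big)\Big],
\end{equation}
and its width is determined by $\hat\mu_Q$ and $\KL(Q\|P)$. The score is label-symmetric, so the leading term of the upper endpoint is optimal.

\subsection{$\ell_p$ Regression}\label{sec:reg}

To avoid boundary effects, let $\Y$ be a circle of length $2$, and let the score be the $p$-th power of the distance. Then $\gamma_Q([0,r])=r^{1/p}$ on $[0,1]$. For $p>1$ its density is decreasing, so the monotonicity assumption of \cite{zecchin} is not met. The CP set does not depend on $p$, and we may take $p=1$. Since $v_r$ is constant in $w$, the classes $\G_1$ and $\G_2$ define the same norm, and $c=1$ is admissible in \eqref{eq:var}.

Suppose that the residuals are uniform on $[0,r_0]$ under $\hat\mu_Q$, and let $m=9$ and $\alpha=0.1$. Then $B(u)=1-u^9$ and $L(\hat\mu_Q)=0.9\,r_0$. On the support of $\hat\mu_Q$, the influence function is $r_0(R/r_0)^9$ plus a constant, so $\sigma^2(\hat\mu_Q)=r_0^2(1/19-1/100)$. Table~\ref{tab} compares the first-order corrections. The first row is computed from $S'(0)=\int b(\hat F)\,\dd\gamma_Q=9-8r_0$. The second is $\sqrt2\int b(\hat F)(\hat F(1-\hat F))^{1/2}\dd\gamma_Q$, and it shows that treating each threshold separately is suboptimal even at the ideal radius. The ratio between the first and the last row diverges as $r_0\to0$.

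\begin{table}[h]
\centering
\caption{Coefficient of $\sqrt{K/n}$ in the first-order correction to $L(\hat\mu_Q)$}
\label{tab}
\begin{tabular}{lc}
\hline
Uniform shift by $\beta/\sqrt n$, before the relaxations of \cite{zecchin} & at least $4.7\,(9-8r_0)$\\
Binary KL bound at each threshold, with radius $K/n$ & $0.371\,r_0$\\
Corollary~\ref{cor:var} (optimal) & $0.292\,r_0$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have characterized, up to lower-order terms, how large CP sets can be given the training statistics and the information complexity of the base predictor. The answer is the maximum of the exact inefficiency over a smoothed KL ball. Since \eqref{eq:var} holds uniformly over $Q$, it remains valid when used as a training objective. A sharp counterpart under covariate shift is left open.

\appendix

\subsection{On Assumption~\ref{ass:G}}

The functions $\one\{R\ge r\}$ and $v_r$ with real $r$ are pointwise limits of those with rational $r$. Allowing real parameters in $\G_1$ or $\G_2$ therefore leaves the norm unchanged.

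For $\G_1$, the inequality $\Pr[\|\mu^{(k)}-\mu\|>x]\le2e^{-2kx^2}$ of \cite{massart} integrates to $\E\|\mu^{(k)}-\mu\|^2\le1/k$. Hence $c=1$.

For $\G_2$, attach to each sample the scores $R',R''$ of two independent labels drawn from $\nu$. Each function in $\G_2$ is the conditional mean of an orthant indicator $\one\{R\ge r,R'\le r',R''\le r''\}$. By Jensen's inequality and symmetrization, $\E\|\mu^{(k)}-\mu\|\le2\E[Z]/k$, where $Z$ is the largest absolute value, over orthants, of the sum of independent random signs attached to the sample points in the orthant. Given the points, these are the rectangular partial sums of a three-dimensional array of independent centered variables with total variance $k$. Doob's $L^2$ inequality, applied once in each coordinate, gives $\E[Z^2]\le4^3k$ \cite{wichura}. Hence $c=16$.

\subsection{Proof of Theorem~\ref{th:main}}

We repeatedly use the Donsker--Varadhan inequality
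\begin{equation}\label{eq:dv}
\mu'h-\log\mu e^h\le\KL(\mu'\|\mu).
\end{equation}
For finitely supported real weights $a=(a_g)_{g\in\G}$, write $h_a=\sum_ga_gg$ and $|a|=\sum_g|a_g|$. The suprema over $a$ below can be restricted to rational weights, so they are measurable.

The key lemma is an analogue, for empirical measures, of the Wills functional inequality for Gaussian processes \cite{vitale} and of the mean-field bounds in \cite{augeri}. Its first step is the chain-rule argument of \cite{dupuis}. Its second step is a finite-sample form of the closeness of the empirical and predictive laws of an exchangeable sequence, which was studied asymptotically in \cite{berti}.

\begin{lemma}\label{lem:mgf}
Let Assumption~\ref{ass:G} hold, and let $\hat\mu$ be the empirical law of i.i.d.\ draws $W_1,\dots,W_n$ from $\mu$. For $t>0$, define $J_t=\sup_{|a|\le t}\{\hat\mu h_a-\log\mu e^{h_a}\}$. Then
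\begin{equation}
\log\E[e^{nJ_t}]\le6ct\sqrt n .
\end{equation}
\end{lemma}

\begin{proof}
The variable $J_t$ is a bounded symmetric function of the sample. Let $\rho$ be the law on $\W^n$ whose density with respect to $\mu^{\otimes n}$ is proportional to $e^{nJ_t}$. Then $\rho$ is exchangeable, and
\[
\log\E[e^{nJ_t}]=n\E_\rho[J_t]-\KL(\rho\|\mu^{\otimes n}).
\]
For $0\le k<n$, let $\rho_k$ be the conditional law of $W_{k+1}$ given $W_1,\dots,W_k$ under $\rho$. By \eqref{eq:dv}, we have $J_t\le\KL(\rho_k\|\mu)+t\|\hat\mu-\rho_k\|$ for each $k$. Summing over $k$ and using the chain rule $\sum_k\E_\rho[\KL(\rho_k\|\mu)]=\KL(\rho\|\mu^{\otimes n})$, we obtain
\begin{equation}\label{eq:pred}
\log\E[e^{nJ_t}]\le t\sum_{k=0}^{n-1}\E_\rho\|\hat\mu-\rho_k\| .
\end{equation}

For $1\le k<n$, let $A_k$ and $A'_k$ be the empirical laws of the first $k$ and the last $n-k$ samples. We claim that
\begin{equation}\label{eq:sub}
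\E_\rho\|A_k-\hat\mu\|\le\frac c{\sqrt k},\qquad\E_\rho\|A_k'-\hat\mu\|\le\frac c{\sqrt{n-k}} .
\end{equation}
By exchangeability, $A_k$ may be replaced by the empirical law over an independent, uniformly random $k$-subset $I$ of the indices. We compare with sampling with replacement, as in \cite{hoeffding}. Generate $I$ by drawing $k$ indices with replacement and then completing the set of distinct indices uniformly at random. Given $I$, each drawn index is uniform on $I$. So, for a fixed sample, the empirical law over $I$ is the conditional mean of the empirical law of $k$ independent draws from $\hat\mu$. Jensen's inequality and Assumption~\ref{ass:G}, applied to the law $\hat\mu$, give the first bound in \eqref{eq:sub}. The second follows in the same way.

Exchangeability also gives $\rho_kg=\E_\rho[A_k'g\mid W_1,\dots,W_k]$ almost surely for all $g\in\G$. Therefore, on $\G$,
\[
\hat\mu-\rho_k=(\hat\mu-A_k)+\E_\rho\big[(A_k-\hat\mu)+(\hat\mu-A_k')\,\big|\,W_1,\dots,W_k\big].
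\]
By Jensen's inequality and \eqref{eq:sub}, $\E_\rho\|\hat\mu-\rho_k\|\le2c/\sqrt k+c/\sqrt{n-k}$. The term $k=0$ in \eqref{eq:pred} is at most $1$. The sum in \eqref{eq:pred} is thus at most $1+3c(2\sqrt n-1)\le6c\sqrt n$.
\end{proof}

We now prove the theorem. Let $c_1=6c+\log2<7c$, and define
\[
D(\mu',\mu)=\sup_a\Big\{\mu'h_a-\log\mu e^{h_a}-\frac{c_1}{\sqrt n}|a|\Big\}\ge0 .
\]
Splitting the weights into the shells $j-1\le\sqrt n|a|\le j$ gives $nD(\hat\mu,\mu)\le\sup_{j\ge1}\{nJ_{j/\sqrt n}-c_1(j-1)\}$. By Lemma~\ref{lem:mgf},
\begin{equation}
\E\big[e^{nD(\hat\mu,\mu)}\big]\le\sum_{j\ge1}e^{6cj-c_1(j-1)}=e^{c_1}\sum_{j\ge1}2^{-j}=e^{c_1}.
\end{equation}
Apply this to $\mu_\theta$ for each $\theta$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ we have $\E_{\theta\sim P}[e^{nD(\hat\mu_\theta,\mu_\theta)}]\le e^{c_1}/\delta$. On this event, the convexity of $-\log$ and inequality \eqref{eq:dv} for the pair $Q,P$ give, for every $Q$,
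\begin{equation}\label{eq:dual}
D(\hat\mu_Q,\mu_Q)\le\E_{\theta\sim Q}[D(\hat\mu_\theta,\mu_\theta)]\le\frac{\KL(Q\|P)+\log(1/\delta)+c_1}{n}\le\varepsilon_Q .
\end{equation}

It remains to construct the law $\tilde\mu$ in \eqref{eq:ball}. We may assume $\varepsilon_Q<\infty$. Fix a finite set $\G'\subseteq\G$, and for $a\in\mathbb R^{\G'}$ let
\[
\psi(a)=\hat\mu_Qh_a-\log\mu_Qe^{h_a}-\tau_n|a| .
\]
By \eqref{eq:dual}, $\psi(a)\le\varepsilon_Q-(7c-c_1)|a|/\sqrt n$, so $\psi$ has a maximizer $a^*$. Let $\mu'$ have density proportional to $e^{h_{a^*}}$ with respect to $\mu_Q$. The first-order conditions say that $|(\hat\mu_Q-\mu')g|\le\tau_n$ for $g\in\G'$, and that $(\hat\mu_Q-\mu')h_{a^*}=\tau_n|a^*|$. Hence
\[
\KL(\mu'\|\mu_Q)=\mu'h_{a^*}-\log\mu_Qe^{h_{a^*}}=\psi(a^*)\le\varepsilon_Q .
\]
The set $\{\mu':\KL(\mu'\|\mu_Q)\le\varepsilon_Q\}$ is compact in the topology generated by bounded measurable functions \cite[Sec.~6.2]{dz}. The constraints $|(\hat\mu_Q-\mu')g|\le\tau_n$ are closed in this topology, and we have shown that any finitely many of them can be met within the set. So some $\tilde\mu$ in the set meets all of them. This proves $\mu_Q\in\mathcal C(\hat\mu_Q;\varepsilon_Q,\tau_n)$, and \eqref{eq:main} follows from \eqref{eq:exact}. \qed

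\subsection{Proof of Theorem~\ref{th:conv}}

We select among independent models, as in tightness proofs for binary losses \cite{langford,zhu}.

Choose laws $\mu$ and $\tilde\mu$ with $L(\mu)>u$, $n\KL(\tilde\mu\|\mu)\le K-3$ and $\|\tilde\mu-\mu_0\|\le\tau$. Mapping both through $\pi$ preserves $L$ and the statistics in $\G$, and does not increase the divergence. We may therefore assume that both have label $y_0$.

Let $N=\lfloor e^\kappa\rfloor\ge e^\kappa/2$. Let $Y=y_0$, and let $X=(X^1,\dots,X^N)$ have i.i.d.\ coordinates distributed as the prediction under $\mu$. Put $f_\theta(X)=X^\theta$ for $\theta\in\{1,\dots,N\}$, and let $P$ be uniform. Every $Q$ then satisfies $\KL(Q\|P)\le\kappa$ and $\mu_Q=\mu$, so its normalized inefficiency exceeds $u$.

Let $\mathcal A\subseteq\W^n$ be the set of samples whose empirical law is within $\tau'_n$ of $\tilde\mu$. Changing one sample changes this distance by at most $1/n$. Assumption~\ref{ass:G} and McDiarmid's inequality thus give $\tilde\mu^{\otimes n}(\mathcal A)\ge1-1/K$. With $p=\mu^{\otimes n}(\mathcal A)$, data processing yields
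\[
K-3\ge\dkl\big(\tilde\mu^{\otimes n}(\mathcal A)\,\|\,p\big)\ge(1-1/K)\log(1/p)-\log2 .
\]
Since $K-3+\log2\le K-1$, it follows that $\log(1/p)\le K-2+\log2$. Hence $Np\ge e^2\delta/4$.

The algorithm outputs the first model whose training sample of prediction--label pairs lies in $\mathcal A$, and model $1$ if there is none. The samples of the $N$ models are independent, so such a model exists with probability at least $1-e^{-Np}\ge1-e^{-e^2\delta/4}$. This exceeds $\delta$ for $\delta\le1/2$. On this event, $\|\hat\mu_Q-\mu_0\|\le\tau+\tau'_n$. \qed

\subsection{Proof of Corollary~\ref{cor:var}}

The argument adapts the variance expansion of divergence balls \cite{duchi} to the nonlinear functional $L$. Let $\omega_\mu$ be the law of the CP threshold under $\mu$, so that $B(F_\mu(r))=\omega_\mu([r,\infty))$. The second term of \eqref{eq:infl} equals $\int v_r(w)\,\omega_\mu(\dd r)$. Thus $\phi_\mu$ is a nonnegative mixture of the functions $\one\{R\ge r\}$ and $v_r$, with total weight at most $M$.

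\emph{Effect of the smoothing.} Suppose that $\|\tilde\mu-\hat\mu\|\le\tau\le1$. From
\[
L(\tilde\mu)-L(\hat\mu)=\int\big[B(F_{\tilde\mu})-B(F_{\hat\mu})\big]\dd\gamma_{\tilde\mu}+\int(\tilde\mu-\hat\mu)v_r\;\omega_{\hat\mu}(\dd r)
\]
we obtain
\begin{equation}\label{eq:lip}
|L(\tilde\mu)-L(\hat\mu)|\le M\tau .
\end{equation}
Since $b$ is unimodal, the superlevel sets of $r\mapsto b(F_{\hat\mu}(r))\one\{r\le s\}$ are intervals, for every $s$. On an interval, $\gamma_{\tilde\mu}$ and $\gamma_{\hat\mu}$ differ by at most $2\tau$. The first term of \eqref{eq:infl} therefore changes by at most $(\|b'\|_\infty+2\|b\|_\infty)\tau$, and the second by at most $\|b\|_\infty\tau$. So $\|\phi_{\tilde\mu}-\phi_{\hat\mu}\|_\infty\le3M\tau$.

The mixture representation and the definition of $\G_2$ give $|(\tilde\mu-\hat\mu)\phi_{\hat\mu}|\le M\tau$ and $|(\tilde\mu-\hat\mu)\phi_{\hat\mu}^2|\le M^2\tau$. The variances of $\phi_{\hat\mu}$ under the two laws thus differ by at most $3M^2\tau$. Together,
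\begin{equation}\label{eq:sig}
|\sigma(\tilde\mu)-\sigma(\hat\mu)|\le3M\tau+M\sqrt{3\tau}\le5M\sqrt\tau .
\end{equation}

\emph{Effect of the KL ball.} Suppose that $\KL(\tilde\mu\|\mu)\le\varepsilon$. By Pinsker's inequality, the total variation distance $d$ between the two laws satisfies $d^2\le\varepsilon/2$. We have
\begin{align*}
L(\mu)-L(\tilde\mu)-(\mu-\tilde\mu)\phi_{\tilde\mu}
={}&\int\big[B(F_\mu)-B(F_{\tilde\mu})+b(F_{\tilde\mu})(F_\mu-F_{\tilde\mu})\big]\dd\gamma_{\tilde\mu}\\
&+\int\big[B(F_\mu)-B(F_{\tilde\mu})\big]\dd(\gamma_\mu-\gamma_{\tilde\mu}),
\end{align*}
and hence
\begin{equation}\label{eq:taylor}
|L(\mu)-L(\tilde\mu)-(\mu-\tilde\mu)\phi_{\tilde\mu}|\le\tfrac12\|b'\|_\infty d^2+2\|b\|_\infty d^2\le M\varepsilon .
\end{equation}
Let $x=\pm(\phi_{\tilde\mu}-\tilde\mu\phi_{\tilde\mu})$, so that $|x|\le M$, and let $0<t<1/M$. Apply \eqref{eq:dv} to $h=\log(1-tx)\ge-tx-t^2x^2/(2(1-tM))$, and use $-\log(1-t\,\mu x)\ge t\,\mu x$. This gives
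\[
\mu x\le\frac\varepsilon t+\frac{t\,\sigma^2(\tilde\mu)}{2(1-tM)} .
\]
Taking the infimum over $t$ and using \eqref{eq:taylor}, we get
\begin{equation}\label{eq:klvar}
|L(\mu)-L(\tilde\mu)|\le\sigma(\tilde\mu)\sqrt{2\varepsilon}+2M\varepsilon .
\end{equation}

\emph{Part (i).} The claim is trivial if $\tau_n>1$. Otherwise, take $\hat\mu=\hat\mu_Q$, $\mu=\mu_Q$ and $\tilde\mu$ from Theorem~\ref{th:main}. Combine \eqref{eq:lip}, \eqref{eq:sig} and \eqref{eq:klvar} with $5\sqrt{2\varepsilon\tau}\le4(\varepsilon+\tau)$.

\emph{Part (ii).} Let $\mu$ have density $1+s(\phi_{\mu_0}-\mu_0\phi_{\mu_0})$ with respect to $\mu_0$. As $s\to0$, we have $\KL(\mu_0\|\mu)=s^2\sigma^2(\mu_0)/2+O(s^3)$, and \eqref{eq:taylor} gives $L(\mu)-L(\mu_0)=s\sigma^2(\mu_0)+O(s^2)$. Choosing $s>0$ so that the divergence equals $(K-3)/n$ shows that
\[
U\big(\mu_0;(K-3)/n,0\big)\ge L(\mu_0)+(1-o(1))\,\sigma(\mu_0)\sqrt{2K/n}.
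\]
Apply Theorem~\ref{th:conv} with $\G=\G_2$ and $\tau=0$. With probability larger than $\delta$, we have $\|\hat\mu_Q-\mu_0\|\le\tau_n'=o(\sqrt{K/n})$. By \eqref{eq:lip} and \eqref{eq:sig}, $L(\hat\mu_Q)=L(\mu_0)+o(\sqrt{K/n})$ and $\sigma(\hat\mu_Q)=\sigma(\mu_0)+o(1)$ on this event, which proves the claim. \qed

\subsection{Proof of Theorem~\ref{th:free}}

Let $\xi_{(1)}<\dots<\xi_{(n)}$ be the order statistics of $n$ independent uniform variables, and let $\xi_{(0)}=0$. Let $p_1,\dots,p_n$ be the increments of the greatest convex minorant of the points $(i,\xi_{(i)})$, $0\le i\le n$, and set $T=-\sum_i\log(np_i)$. The limit laws of statistics of this type were found in \cite{gp} by decomposing the minorant into its linear pieces. We use the same decomposition to bound an exponential moment.

\begin{lemma}\label{lem:gcm}
For $\lambda\in(0,1)$, we have $\log\E[e^{\lambda T}]\le\frac\lambda{1-\lambda}(2+\log n)$.
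\end{lemma}

\begin{proof}
Write $\xi_{(i)}=\Sigma_i/\Sigma_{n+1}$, where $\Sigma_i$ are the partial sums of independent standard exponential variables $E_1,\dots,E_{n+1}$. The numbers $x_i=p_i\Sigma_{n+1}$ are the increments of the convex minorant of $(i,\Sigma_i)_{i\le n}$, and they sum to $\Sigma_n$. Let $\chi(x)=x-1-\log x$. Since $n\log(\Sigma_{n+1}/n)\le\Sigma_{n+1}-n$,
\begin{equation}\label{eq:T}
T\le\sum_{i=1}^n\chi(x_i)+E_{n+1},
\end{equation}
and the two terms on the right are independent.

Put $\zeta=1/(1-\lambda)$ and $z_\ell=\E[e^{\lambda\ell\chi(\Sigma_\ell/\ell)}]$. The variable $\log(\Sigma_\ell/\ell)$ has density proportional to $e^{-\ell k(u)}$, where $k(u)=e^u-1-u$ is convex and $k(0)=0$. Since $(1-\lambda)k(u)\ge k((1-\lambda)u)$,
\[
z_\ell=\frac{\int e^{-(1-\lambda)\ell k(u)}\dd u}{\int e^{-\ell k(u)}\dd u}\le\zeta .
\]

Almost surely, the linear pieces of the minorant have lengths $\ell_1,\dots,\ell_j$ exactly when the walk stays above its chord on each of the corresponding blocks and the slopes of these chords increase. The blocks are independent. By the cycle lemma \cite{spitzer}, exactly one cyclic shift of the increments of a block stays above the chord. So a block of length $\ell$ does so with probability $1/\ell$, conditionally on its sum. After summing over the lengths, symmetry among the $j!$ orderings of the slopes gives
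\[
\E\Big[e^{\lambda\sum_i\chi(x_i)}\Big]=\sum_{j=1}^n\frac1{j!}\sum_{\substack{\ell_1+\dots+\ell_j=n\\ \ell_i\ge1}}\ \prod_{i=1}^j\frac{z_{\ell_i}}{\ell_i}.
\]
This is at most the coefficient of $s^n$ in $\exp(\zeta\sum_\ell s^\ell/\ell)=(1-s)^{-\zeta}$, namely
\[
\prod_{i=1}^n\Big(1+\frac{\zeta-1}i\Big)\le e^{(\zeta-1)(1+\log n)} .
\]
Finally, $\E[e^{\lambda E_{n+1}}]=\zeta\le e^{\zeta-1}$ and $\zeta-1=\lambda/(1-\lambda)$, so the lemma follows from \eqref{eq:T}.
\end{proof}

We now prove the theorem. Fix $\theta$, let $q_\theta$ be the quantile function of the score under $\mu_\theta$, with $q_\theta(1)=R_{\max}$, and let $R_1,\dots,R_n$ be the training scores of $f_\theta$. With auxiliary independent uniform variables $V=(V_1,\dots,V_n)$, put
\[
\xi_i=F_{\mu_\theta}(R_i)+V_i\,\mu_\theta\{R=R_i\}.
\]
The $\xi_i$ are independent and uniform, and $R_i=q_\theta(\xi_i)$ almost surely.

Consider the law with mass $p_i$ at $\xi_{(i)}$ and mass $1-\xi_{(n)}$ at $1$. It is stochastically larger than the uniform law, because $p_1+\dots+p_i\le\xi_{(i)}$. The KL divergence from the empirical law of the $\xi_i$ to this law is $T/n$. Let $F_{\theta,V}$ be the c.d.f.\ of its image under $q_\theta$. By the monotonicity of $q_\theta$ and data processing,
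\begin{equation}\label{eq:dom}
F_{\theta,V}\le F_{\mu_\theta},\qquad\KL(F_{\hat\mu_\theta}\|F_{\theta,V})\le T/n .
\end{equation}

Choose $\lambda=\sqrt K/(\sqrt K+\sqrt{2+\log n})$. Apply Markov's inequality and Lemma~\ref{lem:gcm} to $\E_{\theta\sim P,V}[e^{\lambda T}]$, and then apply \eqref{eq:dv}. With probability at least $1-\delta$, every $Q$ with $\KL(Q\|P)\le\kappa$ satisfies
\[
\E_{\theta\sim Q,V}[T]\le\frac K\lambda+\frac{2+\log n}{1-\lambda}=n\bar\varepsilon .
\]
Let $F=\E_{\theta\sim Q,V}[F_{\theta,V}]$. By \eqref{eq:dom} and the joint convexity of the divergence, $F\le F_{\mu_Q}$ and $\KL(\hat F\|F)\le\bar\varepsilon$. Since $B$ is decreasing, \eqref{eq:exact} gives the first inequality in \eqref{eq:free}. The second follows from data processing applied to the event $\{R<r\}$, and the third from Pinsker's inequality. \qed

\end{document}
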